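# Sharp Thresholds for Bounds on Kemeny Rankings in Condorcet's Noise Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Search algorithms for the Kemeny rule depend on lower bounds, and the linear programming bound studied by Conitzer, Davenport and Kalagnanam is often nearly exact on random instances. We determine when this happens in Condorcet's noise model, where a fixed number of voters judge each pair of $m$ candidates independently, and correctly with a fixed probability $p\in(1/2,1)$. Let $\rho$ be the ratio between the expected weights of the correct and the incorrect majority edges. With high probability as $m$ grows, the bound misses the optimum by $\Theta(m)$ if $\rho>4$, and by $\Theta(m^2)$ if $\rho<4$. For one voter, the threshold is $p=4/5$. More generally, for each fixed $k\ge3$, the bound given by all valid inequalities on $k$ candidates has such a threshold $\rho_k$, and $\rho_k=1+\Theta(\sqrt{\log k/k})$. With this bound, A\* search over sets of top-ranked candidates expands $2^{\Theta(\sqrt m)}$ nodes above the threshold and $2^{\Theta(m)}$ nodes below it.

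## Introduction

In rank aggregation, the opinions of several voters about a set of candidates must be combined into one ranking. The *Kemeny rule* [14] selects a ranking that contradicts as few pairwise opinions as possible. Its statistical justification comes from Condorcet's noise model, in which there is a true ranking and each opinion agrees with it independently with probability $p>1/2$. In this model, the Kemeny rankings are the maximum likelihood estimates [19].

Finding a Kemeny ranking is NP-hard [4], even for three voters [18], so exact methods use search guided by lower bounds. Davenport and Kalagnanam obtained bounds from edge-disjoint cycles in the majority graph [8]. Conitzer, Davenport and Kalagnanam allowed the cycles to overlap, and proved that the best resulting bound equals the value of a linear program with constraints on triples of candidates [7]. On small random instances, this program usually gave the exact optimum, but the search became much harder at low consensus. Later experiments also found that difficulty depends on consensus [2]. This raises two questions. How much consensus does the bound need? And how much more noise could we tolerate by adding further inequalities, such as the fence and Möbius ladder inequalities [13]?

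To our knowledge, earlier theory answers neither question. In the worst case, the program approximates the total number of disagreements within a constant factor [1]. The tournaments on which it is exact for all weights have been characterized [6], but large noisy tournaments are not among them. For the noise model, Braverman and Mossel gave a polynomial-time algorithm that finds an optimal ranking with high probability [5], and Kunisky, Spielman and Yu found statistical thresholds [15]; neither result concerns the strength of these bounds. Closest in spirit is work of Del Pia, Khajavirad and Kunisky on a linear program for planted graph bisection [10]. They give conditions for success and for failure, with a gap between the two.

In this paper, we answer both questions for a fixed number of voters, a fixed $p\in(1/2,1)$, and a number of candidates $m$ that tends to infinity. For each fixed $k\ge3$, we consider the program that contains every valid inequality on at most $k$ candidates. We show that its error jumps from $\Theta(m)$ to $\Theta(m^2)$ when the consensus falls below a threshold, for which we give a formula. For the bound of [7], the threshold is $p=4/5$ with one voter and $p\approx0.627$ with five. We then determine, up to a constant factor, how quickly the threshold approaches $p=1/2$ as $k$ grows. Some fixed $k$ suffices for each $p$, but no fixed $k$ suffices for all $p$. Finally, we show that the cost of A\* search over sets of top-ranked candidates changes at the same threshold.

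## Definitions

### Condorcet's model

We name the candidates so that the true ranking is $1\succ2\succ\dots\succ m$. Each of $n$ voters orders each pair correctly with probability $p\in(1/2,1)$. All of these judgments are independent, so a vote need not be transitive.

For $u<v$, the *margin* $X_{uv}$ is the number of voters who prefer $u$ minus the number who prefer $v$. The *length* of the pair is $v-u$. The majority graph has an edge $u\to v$ of weight $X_{uv}$ if $X_{uv}>0$, and an edge $v\to u$ of weight $-X_{uv}$ if $X_{uv}<0$. Writing $x^\pm=\max(\pm x,0)$, let
$$\alpha=\mathbb E X_{uv}^+,\qquad \beta=\mathbb E X_{uv}^-,\qquad \mu=\alpha-\beta>0,\qquad \rho=\alpha/\beta .$$
The *consensus ratio* $\rho$ increases from $1$ to $\infty$ as $p$ goes from $1/2$ to $1$.

The *cost* of a ranking is the weight of the edges that it contradicts. This differs from the total number of disagreements by an amount that does not depend on the ranking. The *inversion vector* $y$ of a ranking has $y_{uv}=1$ if $u<v$ and $v$ is ranked above $u$, and $y_{uv}=0$ otherwise. The cost is then
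$$W+\langle X,y\rangle,\qquad\text{where } W=\sum_{u<v}X^-_{uv}.$$
Let $\mathrm{OPT}$ be the minimum cost.

"With high probability" (w.h.p.) refers to $m\to\infty$ with $n,p,k$ fixed. Positive constants $c,C$ may depend on $n,p,k$ unless they are called absolute. We often use McDiarmid's inequality [16]: if changing the $i$th of several independent variables changes $F$ by at most $c_i$, then $\Pr(F-\mathbb EF\ge s)\le\exp(-2s^2/\sum_i c_i^2)$. Together with a union bound over the $m!$ rankings, it shows that w.h.p.
$$W-m^{7/4}\le \mathrm{OPT}\le W. \tag{1}$$

### Bounds based on k candidates

Let $P_k$ be the convex hull of the inversion vectors on $k$ candidates. Let $Q_k$ be the set of vectors $(y_{uv})_{u<v}$ whose restriction to any $j\le k$ candidates lies in $P_j$.

**Linear Program $\mathrm{LP}_k$**
minimize $W+\langle X,y\rangle$
subject to $y\in Q_k$

We also write $\mathrm{LP}_k$ for the optimal value, and $\mathrm{OPT}(S)$ and $\mathrm{LP}_k(S)$ for the values on a subset $S$ of the candidates. For fixed $k$ the program has polynomial size. Its value does not depend on how the candidates are named, so computing it requires no knowledge of the true ranking. The program $\mathrm{LP}_3$ is Linear Program 3 of [7].

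We need two simple facts.

- **Interior point.** The vector with all entries $1/2$ is interior to $P_k$. Indeed, start from a uniformly random ranking, and fix the order of $i$ and $j$ whenever they are adjacent. This moves coordinate $ij$ alone, in either direction.
- **Concatenation.** If we split the candidates into groups, take a feasible solution on each group, and rank the groups one after another, we obtain a feasible solution.

### The threshold

Call a vector $g=(g_{ij})_{1\le i<j\le k}$ *valid* if $\langle g,y\rangle\ge0$ for all $y\in P_k$. Equivalently, $g$ is a table of margins for which the true ranking is optimal. Given real positions $t_1<\dots<t_k$, let
$$A(g,t)=\sum_{i<j}\frac{g_{ij}^+}{t_j-t_i},\qquad B(g,t)=\sum_{i<j}\frac{g_{ij}^-}{t_j-t_i}.$$
We define
$$\rho_k=\inf\frac{A(g,t)}{B(g,t)},$$
where the infimum is over all positions and all valid $g$ with a negative entry. Padding $g$ with zeros shows that $\rho_k$ is nonincreasing in $k$.

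## A sharp threshold for every k

In this section, $k\ge3$ is fixed. We begin above the threshold. We cover the majority graph with fractional copies of one valid vector, at all locations and all scales. This extends the use of overlapping cycles in [7].

**Theorem 1** *If $\rho>\rho_k$, there are $\delta,C>0$ such that w.h.p.*
$$\langle X,y\rangle\ge\delta\sum_{u<v}y_{uv}-Cm\qquad\text{for all }y\in Q_k.$$
*In particular, w.h.p. $\mathrm{OPT}-\mathrm{LP}_k\le Cm$.*

**Proof:** We will use only that the margins are independent, identically distributed and bounded, with $\beta>0$ and $\alpha/\beta>\rho_k$. These properties survive subtracting a small $\delta$ from every margin. Hence it suffices to prove $\langle X,y\rangle\ge-Cm$.

Choose a valid $g$ and positions with $A/B<\alpha/\beta$. Normalize the positions so that $t_1=0$ and $t_k=1$, and scale $g$ so that $A<\alpha$ and $B>\beta$. Let $\psi$ be a continuous probability density with compact support in $\{0<t_2<\dots<t_{k-1}<1\}$, and put $J_{ij}=\int\psi(t)/(t_j-t_i)\,dt$. If $\psi$ is concentrated near the chosen positions, then
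$$\sum_{i<j} g^+_{ij}J_{ij}<\alpha,\qquad \sum_{i<j} g^-_{ij}J_{ij}>\beta. \tag{2}$$

For $s_1<\dots<s_k$, let
$$\kappa(s)=(s_k-s_1)^{2-k}\,\psi\Big(\frac{s_2-s_1}{s_k-s_1},\dots,\frac{s_{k-1}-s_1}{s_k-s_1}\Big),$$
and let $\kappa=0$ elsewhere. On the support of $\kappa$, all differences $s_j-s_i$ with $i<j$ are within a constant factor of each other. We claim that
$$\sum_{s\in\mathbb Z^k:\ s_i=u,\ s_j=v}\kappa(s)\longrightarrow J_{ij}\qquad\text{as }v-u\to\infty. \tag{3}$$
The function $\kappa$ is translation invariant and homogeneous of degree $2-k$. So its integral over the slice $s_i=u,\ s_j=v$ does not depend on $u<v$. After rescaling, the left side of (3) is a Riemann sum of mesh $1/(v-u)$ for this integral. The integral is the density of the image of $\kappa(s)\,ds$ under $s\mapsto(s_i,s_j)$. In the coordinates $(s_1,s_k,t)$, the measure is $\psi(t)\,dt\,ds_1\,ds_k$. For fixed $t$, the map $(s_1,s_k)\mapsto(s_i,s_j)$ is linear with determinant $t_j-t_i$. Thus the density is $J_{ij}$, which proves (3).

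Extend $X$ to all pairs of integers with independent copies, and extend $y\in Q_k$ by zeros. By concatenation, the restriction $y|_s$ to any increasing $k$-tuple of integers lies in $P_k$. Let
$$\Phi(s)=\prod_{g_{ij}>0}\frac{X^+_{s_is_j}}{\alpha}\prod_{g_{ij}<0}\frac{X^-_{s_is_j}}{\beta},$$
and let $\Phi_{ij}(s)$ be this product without the factor $ij$. Because $g$ is valid,
$$0\le\sum_s\kappa(s)\Phi(s)\langle g,y|_s\rangle=\langle Z,y\rangle .$$
Here only finitely many terms are nonzero, and
$$Z_{uv}=\frac{X^+_{uv}}{\alpha}A_{uv}-\frac{X^-_{uv}}{\beta}B_{uv},\qquad A_{uv}=\sum_{i<j}g_{ij}^+\sum_{s:\ s_i=u,\ s_j=v}\kappa(s)\Phi_{ij}(s),$$
with $B_{uv}$ defined in the same way from $g^-$.

Call a pair *bad* if $A_{uv}>\alpha$ or $B_{uv}<\beta$. Every other pair has $X_{uv}\ge Z_{uv}$. Both $X$ and $Z$ are bounded by constants, so it remains to show that there are $O(m)$ bad pairs.

Consider a pair of length $\ell$. Since $\mathbb E\Phi_{ij}(s)=1$, the means of $A_{uv}$ and $B_{uv}$ tend to the two sums in (2) as $\ell\to\infty$. These variables depend only on margins within distance $O(\ell)$ of $u$, and not on $X_{uv}$. Assign each such margin to one of its endpoints outside $\{u,v\}$. This gives $O(\ell)$ independent groups. Changing one group affects $O(\ell^{k-3})$ terms, each of size $O(\ell^{2-k})$. By McDiarmid's inequality, the pair is bad with probability at most $Ce^{-c\ell}$.

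Hence w.h.p. no pair longer than $\log^2m$ is bad. The number of shorter bad pairs has mean $O(m)$. Its variance is $O(m\log^6m)$, because each of these pairs depends on only $O(\log^4m)$ others. Chebyshev's inequality completes the proof. ■

Below the threshold, the dual of the same formula yields a cheap fractional solution.

**Theorem 2** *If $\rho<\rho_k$, then w.h.p. $\mathrm{OPT}-\mathrm{LP}_k=\Theta(m^2)$.*

**Proof:** The upper bound is trivial. For the lower bound, let $\mathcal K$ be the cone generated by $P_k$. A vector lies in $\mathcal K$ exactly when its inner product with every valid $g$ is nonnegative. So for any positions $t$,
$$\Big(\frac{c_{ij}}{t_j-t_i}\Big)_{i<j}\in\mathcal K\qquad\text{whenever all }c_{ij}\in[1,\rho_k], \tag{4}$$
because the inner product with $g$ is at least $A-\rho_kB\ge0$.

Fix $r$ with $\rho<r<\rho_k$, and $\varepsilon>0$ with $r(1+k\varepsilon)\le\rho_k$. Split the true ranking into $L$ intervals of nearly equal size, and let $b(u)$ be the index of the interval containing $u$. For a constant $\Lambda$, define
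$$z_{uv}=\begin{cases}\Lambda&\text{if }b(u)=b(v),\\ 1/(b(v)-b(u))&\text{if }b(u)<b(v)\text{ and }X_{uv}\ge0,\\ r/(b(v)-b(u))&\text{if }b(u)<b(v)\text{ and }X_{uv}<0.\end{cases}$$

Take candidates $s_1<\dots<s_k$ and put $t_i=b(s_i)+i\varepsilon$. Obtain $z'$ from $z|_s$ by replacing each entry within an interval by $1/(t_j-t_i)$. Then $z'\in\mathcal K$ by (4). The difference $z|_s-z'$ vanishes between intervals, and its entries within intervals lie in $[\Lambda-1/\varepsilon,\Lambda]$. By the interior point fact and concatenation, this difference lies in $\mathcal K$ when $\Lambda$ is large enough. The choice of $\Lambda$ does not depend on $L$.

Thus $z|_s\in\mathcal K$. For fixed $L$ there are finitely many possible restrictions $z|_s$, and $0\in P_k$. Hence $\eta z\in Q_k$ for some $\eta>0$ that does not depend on $m$. By the law of large numbers, w.h.p.
$$\langle X,z\rangle=\frac{m^2}{L^2}\Big(\frac{\Lambda\mu L}{2}-(r\beta-\alpha)\sum_{d=1}^{L-1}\frac{L-d}{d}\Big)+o(m^2).$$
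We have $r\beta>\alpha$, and the sum grows like $L\log L$. For a large fixed $L$, this gives $\mathrm{LP}_k\le W-cm^2$. Now apply (1). ■

The experiments in [7] might suggest that the bound is exact above the threshold. For large $m$ it is not, because small hard subinstances appear. To prove this, we show that optimal rankings can be controlled near any given location. The argument is a local version of the bootstrapping argument of Braverman and Mossel [5].

Fix a location $o$, constants $K$ and $\varepsilon$, and a power of two $D$. Let $G_D$ be the event that the following hold for the candidates in $[o-KD,o+KD]$.

(a) For every interval $J$ and every ranking of $J$ with $N$ inversions, the margins of the inverted pairs sum to at least $\mu N-\varepsilon D^2$.

(b) For every interval $J$ and every $u\notin J$, the margins of the pairs $\{u,v\}$ with $v\in J$ sum to at least $\mu|J|-\varepsilon D$.

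There are $e^{O(D\log D)}$ conditions of type (a), each failing with probability at most $e^{-cD^2}$. There are $O(D^3)$ of type (b), each failing with probability at most $e^{-cD}$. So $G_D$ fails with probability at most $Ce^{-cD}$, uniformly in $m$ and $o$.

Call a ranking *$D$-local* if every inverted pair $u<v$ for which $[u,v]$ meets $[o-KD,o+KD]$ has length at most $D$.

**Lemma 1** *There are $K,\varepsilon,D_*$, depending only on $n$ and $p$, such that if $D\ge D_*$ and $G_D$ holds, then every $D$-local optimal ranking is $(D/2)$-local.*

**Proof:** Shift names and positions so that $o=0$, and let $\sigma(v)$ be the position of $v$. Let $I(s)$ count the inverted pairs $u\le s<v$; we say that these *cross* $s$.

For $-KD\le s<t\le KD$, let $N(s,t)$ count the inversions inside $(s,t]$. Suppose we rank $(s,t]$ in its true order, below all candidates $\le s$ and above all candidates $>t$, keeping the order within those two groups. This removes exactly the inversions inside $(s,t]$ and those crossing $s$ or $t$. By optimality and (a),
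$$\mu N(s,t)\le\varepsilon D^2+n\,(I(s)+I(t)). \tag{5}$$

Locality gives $I(\pm KD)\le D^2$. By (5) with $\varepsilon\le1$, at most $C_1D^2$ inversions cross a point of $[-KD,KD]$, where $C_1=2+(2n+1)/\mu$. Each of them crosses at most $D$ points. By averaging, there are $s\in[-KD,-3KD/4]$ and $t\in[3KD/4,KD]$ with $I(s),I(t)\le4C_1D^2/K$.

Put $\gamma=\mu/(100n)$. Choose $K\ge8$ to be a large multiple of $4$, and choose $\varepsilon<\mu/10$ small. Then (5) shows that at most $\gamma^2D^2$ inversions involve a candidate of $(s,t]$. The displacement $|\sigma(v)-v|$ is at most the number of inversions involving $v$. Hence all but $2\gamma D$ candidates of $(s,t]$ have displacement at most $\gamma D$.

Suppose that a pair $u<v$ violates $(D/2)$-locality. Its length is in $(D/2,D]$, so $\sigma(u)-u>D/4$ or $v-\sigma(v)>D/4$. By symmetry assume the former, and put $h=\sigma(u)-u$. Locality gives $h\le D$, and $T'=(u,u+h]$ is contained in $(s,t]$.

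Move $u$ up to position $u$. It passes a set $T$ of $h$ candidates. The bound on displacements gives
$$|T\setminus T'|=|T'\setminus T|\le4\gamma D+2\le5\gamma D,$$
provided that $D\ge D_*=2/\gamma$. By (b), the move lowers the cost by at least $\mu D/4-\varepsilon D-10n\gamma D>0$. This contradicts optimality. ■

**Theorem 3** *For every $p\in(1/2,1)$, w.h.p. there are $\Omega(m)$ disjoint sets $T$ such that $\mathrm{OPT}(T)-\mathrm{LP}_k(T)\ge1$ and $T$ is consecutive in every optimal ranking. Hence w.h.p. $\mathrm{OPT}-\mathrm{LP}_k=\Omega(m)$.*

**Proof:** There are tournaments on $R$ vertices in which every ranking contradicts a fraction $1/2-o(1)$ of the edges, as $R\to\infty$ [12]. By the interior point fact, there is an $\eta>0$, depending only on $k$, such that $Q_k$ contains the solution that contradicts every edge to the extent $1/2-\eta$. So for some constant $R$ there is a pattern of margins $\pm n$ on $R$ candidates with gap at least $1$.

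Let $T=(o,o+R]$, and let $D_0\ge\max(R,D_*)$ be a large power of two. Let $E_o$ be the event that:

1. the margins on $T$ form this pattern;
2. every pair of length at most $D_0$ that crosses $o$ or $o+R$ has margin $n$;
3. $G_D$ holds for all powers of two $D\ge D_0$.

If $D_0$ is large, then with probability at least $1/2$ the third condition holds even with $\varepsilon/2$ in place of $\varepsilon$. Now overwrite the margins named in the first two conditions. This produces a sample from the distribution conditioned on them, and it lowers each sum in (a) and (b) by at most $nR^2\le\varepsilon D_0/2$. Hence $\Pr(E_o)\ge c$, uniformly in $m$ and $o$.

Every ranking is $D$-local for $D\ge m$. On $E_o$, repeated use of Lemma 1 shows that every optimal ranking is $D_0$-local. So all its inversions crossing $o$ have positive margin. If there were any, moving all candidates $\le o$ above the others would lower the cost. The same holds at $o+R$, and therefore $T$ is consecutive.

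Let $o$ range over the multiples of $R$ in $[0,m-R]$. W.h.p., $G_D$ holds for all these $o$ and all $D\ge\log^2m$. The remaining conditions in $E_o$ depend only on margins within distance $O(\log^2m)$ of $o$. By Chebyshev's inequality, w.h.p. $\Omega(m)$ of the events occur. Finally, take an optimal ranking and replace the order on each such $T$ by an optimal fractional solution. The result is feasible by concatenation, and it is cheaper by $\Omega(m)$. ■

Together, Theorems 1–3 show that w.h.p.
$$\mathrm{OPT}-\mathrm{LP}_k=\begin{cases}\Theta(m)&\text{if }\rho>\rho_k,\\ \Theta(m^2)&\text{if }\rho<\rho_k.\end{cases}$$
In the next two sections, we locate the thresholds.

## The threshold for bounds based on cycles

By Theorems 8 and 10 of [7], $\mathrm{LP}_3$ equals the largest total weight of a fractional packing of cycles in the majority graph. It also equals the minimum of $\sum_e w_ex_e$, where $w_e$ is the weight of edge $e$, over all $x\ge0$ that sum to at least $1$ on every cycle.

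**Theorem 4** *$\rho_3=4$.*

**Proof:** The rankings with one inversion show that a valid $g$ has $g_{12},g_{23}\ge0$. So we may assume $g_{13}=-1$. The rankings with two inversions then give $g_{12},g_{23}\ge1$. With $a=t_2-t_1$ and $b=t_3-t_2$, we get $A/B\ge(a+b)(1/a+1/b)\ge4$. Equality holds for $a=b$ and the valid inequality $y_{12}+y_{23}-y_{13}\ge0$. ■

For one voter, $\rho=p/(1-p)$, so the threshold is $p=4/5$. For five voters, the equation $\alpha=4\beta$ becomes $3(1-p)^3(1+p)=2p-1$, which gives $p\approx0.627$. Our results are asymptotic, but this value fits Table 1 of [7]. There, with five voters and 25 candidates, the running time of the integer program levels off between $p=0.60$ and $p=0.65$.

For this bound, we can also say how the error grows below the threshold.

**Theorem 5** *There are absolute constants $c,C>0$ such that if $\rho\le4$, then w.h.p.*
$$c(4-\rho)^{3/2}-o(1)\le\frac{\mathrm{OPT}-\mathrm{LP}_3}{\beta m^2}\le C(4-\rho)^{3/2}+o(1).$$
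*If $\rho\le2$, then $\mathrm{OPT}/\mathrm{LP}_3\to6/(\rho+3)$ in probability.*

**Proof:** By (1), $\mathrm{OPT}/m^2\to\beta/2$. We first bound $\mathrm{LP}_3$ from above. Split the true ranking into intervals of relative sizes $a_1,\dots,a_N$, and put $a_0=a_{N+1}=0$. For an edge $e$ from interval $i$ to interval $j$, let $x_e$ be $(1+i-j)/3$, truncated to $[0,1]$. On any cycle, either some $x_e=1$, or the sum is at least a third of the number of edges. So $x$ is feasible. Its value divided by $m^2$ tends to
$$\frac\beta2-\frac{2\beta-\alpha}{6}\sum_i a_i^2-\frac\beta3\sum_i a_ia_{i+1}=\frac\beta2-\frac\beta6\Big((4-\rho)\sum_{i}a_i^2-\sum_{i=0}^N(a_{i+1}-a_i)^2\Big). \tag{6}$$
For $\rho<4$, take $N=\lceil5/\sqrt{4-\rho}\,\rceil$ and $a_i$ proportional to $\sin(\pi i/(N+1))$. The last sum is then at most $\pi^2N^{-2}\sum a_i^2$, and $\sum a_i^2\ge1/N$. This proves the first inequality. Taking two equal intervals instead, (6) equals $(\alpha+3\beta)/12$.

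To bound $\mathrm{LP}_3$ from below, we pack triangles in the continuum. Let $\omega$ be a measure on directed triangles with vertices in $[0,1]$. Its *load* is the density of the sum of its three edge marginals. Suppose the load is at most $\alpha$ on forward (increasing) pairs and at most $\beta$ on backward pairs. We claim that w.h.p. $\mathrm{LP}_3\ge(|\omega|-o(1))m^2$, where $|\omega|$ is the total mass.

Split $[0,1]$, and likewise the candidates, into $L$ equal intervals. Discard the triangles with two vertices in one interval; they have mass $O(1/L)$. Give each triangle of candidates in distinct intervals $I_1,I_2,I_3$ the weight
$$\omega(I_1\times I_2\times I_3)\,\frac{L^3}{m}\prod_e\frac{w_e}{\mathbb Ew_e},$$
where the product is over its three edges, and absent edges have $w_e=0$. Apply McDiarmid's inequality to the sum over the third vertex. W.h.p., every edge carries at most $(1+o(1))w_e$, and the total weight is at least $(|\omega|-O(1/L)-o(1))m^2$. Rescaling and letting $L$ grow proves the claim.

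For the second inequality, reparametrize $[0,1]$ monotonically as $[-1/2,1/2]$, so that the uniform measure gets a density $\phi(s)$ proportional to $e^{-s^2}$. Complete every backward pair to a triangle through its midpoint in the new coordinate, with total mass $\beta/2$. A forward pair $(s,t)$ with $h=t-s$ is used by the backward pairs on $\{s,t+h\}$ and $\{s-h,t\}$. Its load is at most
$$2\beta\Big(\frac{\phi(t+h)}{\phi(t)}+\frac{\phi(s-h)}{\phi(s)}\Big)=4\beta e^{-2h^2}\cosh((s+t)h)\le4\beta e^{-3h^2/2}.$$
This exceeds $\alpha$ only if $h^2\le4-\rho$, and then by at most $\beta(4-\rho)$. Scaling down the triangles on overloaded pairs therefore loses mass $O(\beta(4-\rho)^{3/2})$.

Finally, let $\rho\le2$, and write $(\alpha,\beta)=(2\beta-\alpha)(1,1)+(\alpha-\beta)(2,1)$. For capacities $(1,1)$, the uniform measure on triangles has mass $1/3$. For capacities $(2,1)$, use that uniform packing within each half of $[0,1]$, for mass $1/6$. Then complete each backward pair with endpoints $u<1/2<v$ through the point $u+v-1/2$. This adds mass $1/4$. It adds forward load $1$ within the halves and at most $2$ between them. Altogether we obtain mass $(2\beta-\alpha)/3+5(\alpha-\beta)/12=(\alpha+3\beta)/12$, which matches the upper bound. ■

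## The threshold for bounds based on more candidates

In this section, all constants are absolute. Alon showed that for every tournament on $k$ vertices, some distribution over rankings agrees with each edge with probability $1/2+\Omega(1/\sqrt k)$, and that this order is best possible [3]. One might therefore expect $\rho_k-1$ to have order $1/\sqrt k$. In fact it is larger. The first step of the following proof is the Khintchine argument of [3]; the additional factor comes from combining many scales.

**Theorem 6** *$\rho_k\ge1+c\sqrt{\log k/k}$ for all $k\ge3$.*

**Proof:** By monotonicity, we may assume that $k$ is large. Fix a valid $g$ and positions $t$, and write $g_{ji}=g_{ij}$.

We first describe a random order on any set $T$ of indices. Split $T$ into $T_1$ and $T_2$ by fair coins. Put each $i\in T_2$ above or below all of $T_1$, whichever contributes less to $\langle g,y\rangle$ on the pairs between $i$ and $T_1$. Order each of the three resulting groups uniformly at random. Compared with paying half of every entry, an index $i\in T_2$ saves $\frac12|\sum_{j\in T_1}\operatorname{sign}(j-i)\,g_{ij}|$.

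Khintchine's inequality states that $\mathbb E|\sum_j\pm a_j|\ge\|a\|_2/\sqrt2$ for independent uniform signs. So the sum of the $a_j$ over a uniformly random subset has expected absolute value at least $\|a\|_2/(2\sqrt2)$. The expected contribution of the pairs in $T$ is therefore at most
$$\frac12\sum_{i<j\text{ in }T}g_{ij}-\frac1{12}\sum_{i\in T}\Big(\sum_{j\in T\setminus\{i\}}g_{ij}^2\Big)^{1/2}. \tag{7}$$

Let $D=\lfloor k^{1/4}\rfloor$, $H=\sum_{d=1}^D1/d$, and $q_d=1/(8Hd^2)$. Let $\xi_1,\dots,\xi_k$ be independent. Each takes the values $d$ and $-d$ with probability $q_d$ apiece, for $1\le d\le D$, and is $0$ otherwise. Then $\Pr(\xi_i=0)\ge1/2$ and $\mathbb E|\xi_i|=1/4$.

For a scale $s>0$ and an independent uniform $U\in[0,1]$, put $i$ in bucket $\lfloor st_i+U\rfloor+\xi_i$. Rank the buckets in increasing order, and order each bucket as above. Write $j\sim i$ if $j\ne i$ is in the bucket of $i$. By validity and (7),
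$$\sum_{i<j}g_{ij}\,f(s(t_j-t_i))\ge\frac1{12}\sum_i\mathbb E\Big(\sum_{j\sim i}g_{ij}^2\Big)^{1/2}. \tag{8}$$
Here $f(x)$ is the probability that a pair at scaled distance $x$ lands in inverted buckets, plus half the probability that it lands in one bucket. Both events require $x<1+|\xi_i|+|\xi_j|$. Hence $F=\int_0^\infty f$ satisfies $0<F\le3/2$.

To bound the right side of (8), fix $i$, and condition on $U$ and on $\xi_i=0$. Let $d_j=|\lfloor st_j+U\rfloor-\lfloor st_i+U\rfloor|$, and consider only those $j$ with $1\le d_j\le D$. The indicators $I_j$ of $j\sim i$ are independent, with means $q_{d_j}$. Put $b_j=(kq_{d_j})^{-1/2}$, which is at most $1$ for large $k$. By Cauchy–Schwarz,
$$\Big(\sum_{j\sim i}g_{ij}^2\Big)^{1/2}\ge\sum_{j:\ I_j=1}\frac{b_j|g_{ij}|}{(\sum_lI_lb_l^2)^{1/2}}.$$
Given $I_j=1$, the sum in the denominator has mean at most $2$. By Jensen's inequality, the right side has mean at least
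$$\sum_j\frac{q_{d_j}b_j|g_{ij}|}{\sqrt2}=\sum_j\frac{|g_{ij}|}{4d_j\sqrt{Hk}}.$$
For each $d\ge1$, we have $\int_0^\infty\Pr(d_j=d)\,ds=1/|t_j-t_i|$. Integrating (8) over $s$, and noting that each pair occurs twice on the right, gives
$$F\,(A-B)\ge\frac1{12}\cdot\frac12\cdot2\,(A+B)\cdot\frac{H}{4\sqrt{Hk}}=\frac{A+B}{48}\sqrt{\frac Hk}.$$
Since $H\ge\frac14\ln k$, the theorem follows. ■

To match this bound, we construct valid inequalities from random sign matrices. The following lemma says that reordering the columns of such a matrix creates large prefix sums only at the price of many inversions.

**Lemma 2** *Let $(\epsilon_{aj})$ be an $N\times N$ matrix of independent uniform signs, and let $M=\sqrt{N\ln N}$. With probability tending to $1$ as $N\to\infty$, the following holds. For every set $R$ of rows, all numbers $h_a\in\{0,\dots,N\}$, and every permutation $\pi$ of the columns,*
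$$\Big|\sum_{a\in R}\ \sum_{j:\ \pi(j)\le h_a}\epsilon_{aj}\Big|\le C_0\Big(M|R|+\frac{\operatorname{inv}(\pi)}{M}\Big),$$
*where $\operatorname{inv}(\pi)$ is the number of inversions and $C_0$ is an absolute constant.*

**Proof:** Fix $R$, with $|R|=r\ge1$, and the numbers $h_a$ for $a\in R$. For each column $j$, let
$$S_j(x)=\sum_{a\in R:\ h_a\ge x}\epsilon_{aj},\qquad Y_j=\max_{1\le x\le N}\Big(S_j(x)-\frac{|x-j|}{M}\Big).$$
Diaconis and Graham proved that $\sum_j|\pi(j)-j|\le2\operatorname{inv}(\pi)$ [11]. So for every $\pi$, the double sum in the lemma is
$$\sum_jS_j(\pi(j))\le\sum_jY_j+2\operatorname{inv}(\pi)/M .$$
By McDiarmid's inequality, $\sum_jY_j$ exceeds its mean by $4rM$ with probability at most $N^{-8r}$. There are at most $N^{3r}$ choices of $R$ and the $h_a$. By a union bound and sign symmetry, it suffices to prove $\sum_j\mathbb EY_j=O(rM)$.

For $d=1,2,4,\dots$, let $V_{j,d}$ be the maximum of $|S_j(x)-S_j(j)|$ over $|x-j|<2d$. Since $\mathbb ES_j(j)=0$,
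$$\mathbb EY_j\le\sum_d\mathbb E\,(V_{j,d}-d/M)^+ .$$
Let $\nu$ be the number of $a\in R$ with $|h_a-j|<2d$. On each side of $j$, the differences $S_j(x)-S_j(j)$ are values of a simple random walk with at most $\nu$ steps. Doob's maximal inequality gives $\mathbb EV_{j,d}^4=O(\nu^2)$. Therefore
$$\mathbb E\,(V_{j,d}-d/M)^+\le C\min\big(\sqrt\nu,\ \nu^2M^3/d^3\big).$$

For a dyadic interval $I$ of integers, let $\nu_I$ count the $a\in R$ with $h_a\in I$, and put $\theta_I=\nu_IM^2/|I|^2$. The window $(j-2d,j+2d)$ meets at most five dyadic intervals of size $d$, so $\nu\le5\nu_I$ for one of them. Each such interval meets the windows of at most $5d$ columns. Hence
$$\sum_j\mathbb EY_j\le C\sum_I|I|\min\Big(\sqrt{\nu_I},\ \frac{\nu_I^2M^3}{|I|^3}\Big)=CM\sum_{I:\ \nu_I>0}\nu_I\min\big(\theta_I^{-1/2},\theta_I\big). \tag{9}$$

For an integer $l$, consider the finite class of intervals with $2^l\le\theta_I<2^{l+1}$. If $I$ is a maximal member, then the members $J\subseteq I$ satisfy
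$$\sum_J\nu_J\le\frac{2^{l+1}}{M^2}\sum_J|J|^2\le\frac{2^{l+2}|I|^2}{M^2}\le4\nu_I .$$
The maximal members are disjoint, so the counts $\nu_I$ over the whole class sum to at most $4r$. Since $\sum_{l\in\mathbb Z}\min(2^{-l/2},2^{l+1})$ is finite, (9) is $O(rM)$. ■

**Theorem 7** *$\rho_k\le1+C\sqrt{\log k/k}$ for all $k\ge3$.*

**Proof:** By monotonicity and Theorem 4, it suffices to treat $k=2N+1$ with $N$ large. Take $N$ *left* candidates at positions $1,\dots,N$, a *pivot* at position $2N$, and $N$ *right* candidates at positions $3N+1,\dots,4N$.

Choose a sign matrix such that both it and its transpose satisfy Lemma 2, and such that $\sum_{a,j}\epsilon_{aj}/(3N+j-a)\le0$. The last condition has probability at least $1/2$, so such a matrix exists. Let $g$ equal

- $\epsilon_{aj}$ on the pair formed by left candidate $a$ and right candidate $j$;
- $2C_0M$ on every pair containing the pivot;
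- $2C_0/M$ on every pair within one side.

We show that $g$ is valid. Given a ranking, let $R$ be the set of left candidates below the pivot, and $R'$ the set of right candidates above it. Let $\pi_{\rm left}$ and $\pi_{\rm right}$ be the orders on the two sides.

Consider the inverted left–right pairs $(a,j)$. For $a\in R$, the partners $j$ form a prefix of $\pi_{\rm right}$. If $a\notin R$, then $j\in R'$. For a given $j\in R'$, these partners $a$ are the left candidates ranked between $j$ and the pivot, so they form the difference of two prefixes of $\pi_{\rm left}$. Three applications of Lemma 2 show that the signs of the inverted left–right pairs sum to at least
$$-C_0\Big(M|R|+\frac{\operatorname{inv}(\pi_{\rm right})}{M}\Big)-2C_0\Big(M|R'|+\frac{\operatorname{inv}(\pi_{\rm left})}{M}\Big).$$
The other inverted pairs contribute at least the opposite amount, so $g$ is valid.

The pivot is at distance at least $N$ from every other candidate. Hence
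$$A-B=\sum_{i<j}\frac{g_{ij}}{t_j-t_i}\le4C_0M+\frac{4C_0}{M}N(1+\ln N)=O(M).$$
The left–right pairs alone give $A+B\ge N/4$. So $A/B=1+O(M/N)$, as required. ■

Thus $\rho_k=1+\Theta(\sqrt{\log k/k})$. If $\rho=1+\varepsilon$ with $\varepsilon$ small, the least $k$ for which $\mathrm{LP}_k$ has linear error is $\Theta(\varepsilon^{-2}\log(1/\varepsilon))$.

## Consequences for search

A standard exact method builds the ranking from the top with A\* search [17]. We consider the version that merges prefixes containing the same candidates. A node is the set $S$ of candidates placed so far, and $\bar S$ is its complement. Placing $v$ next costs the weight of the edges into $v$ from the other unplaced candidates. The heuristic is $\mathrm{LP}_k(\bar S)$, which is consistent by concatenation. With its cheapest path, a node has value
$$\operatorname{val}(S)=\mathrm{OPT}(S)+w(\bar S\to S)+\mathrm{LP}_k(\bar S),$$
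where the middle term is the weight of the edges from $\bar S$ to $S$. With a consistent heuristic, A\* expands every node of value below $\mathrm{OPT}$, no node of value above $\mathrm{OPT}$, and no node twice [9].

**Theorem 8** *Fix $k\ge3$. W.h.p., for any tie-breaking rule, this search expands $2^{\Theta(\sqrt m)}$ nodes if $\rho>\rho_k$, and $2^{\Theta(m)}$ nodes if $\rho<\rho_k$.*

**Proof:** Let $\rho<\rho_k$. Deleting candidates cannot increase $\mathrm{LP}_k$, so $\operatorname{val}(S)\le n|S|m+\mathrm{LP}_k$. By Theorem 2, this is below $\mathrm{OPT}$ whenever $|S|\le cm$, for a small constant $c$. There are $2^{\Omega(m)}$ such nodes, and $2^m$ nodes in all.

Let $\rho>\rho_k$. By concatenation, $\operatorname{val}(S)=W+\langle X,y\rangle$ for some $y\in Q_k$ that ranks $S$ above $\bar S$. If $S$ is expanded, then $\operatorname{val}(S)\le W$, and Theorem 1 gives $\sum y_{uv}=O(m)$. So the numbers $|\{u\in\bar S:u<v\}|$, for $v\in S$, sum to $O(m)$. They are nondecreasing in $v$, so the integer partition that they form determines $S$ once $|S|$ is known. An integer $N$ has $e^{O(\sqrt N)}$ partitions. Hence $2^{O(\sqrt m)}$ nodes are expanded.

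Conversely, fix an optimal ranking, and let $S$ be any subset of its top $r$ candidates. Moving $S$ to the top adds at most $nr^2$ to the cost. At least $cm-r$ of the sets from Theorem 3 lie entirely below position $r$. Replacing their orders by fractional solutions gives
$$\operatorname{val}(S)\le\mathrm{OPT}+nr^2-(cm-r).$$
For $r=\lfloor\sqrt{cm/(2n)}\rfloor$ and large $m$, this is below $\mathrm{OPT}$. So all $2^r$ of these nodes are expanded. ■

## Conclusions

We determined when linear programming bounds on the Kemeny cost are accurate in Condorcet's model, for fixed $n$ and $p$ and many candidates. The best cycle-based bound has linear error when correct edges outweigh incorrect ones by more than four to one in expectation, and quadratic error when the ratio is below four. Using all inequalities on $k$ candidates moves this threshold to $1+\Theta(\sqrt{\log k/k})$ but does not remove it. The same threshold separates subexponential from exponential A\* search over sets of candidates.

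Several questions remain open. We have not determined the order of the error at $\rho=\rho_k$, although Theorem 5 shows that it is $o(m^2)$ for $k=3$. We do not know the least $k$ with $\rho_k<4$, which would identify the smallest cutting planes that improve the tolerance to noise. We conjecture that the minimum of (6) is the limit of $\mathrm{LP}_3/m^2$ for all $\rho<4$, but have proved this only for $\rho\le2$. Finally, our proofs use independence between pairs, so models with transitive votes need a separate analysis.
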